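# Must the Sensing Waveform Depend on the Identity? A Separation Theorem for Identification with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint identification and sensing (JIDAS), one waveform both probes the environment and lets a receiver test whether a given identity was sent. Known schemes use the identity only in a short final phase. We ask whether this loses anything when the feedback is noisy and the sensing requirement is more than an input cost. We consider finite-alphabet channels that support a positive transmission rate, with states that are i.i.d. or Markov with positive transition probabilities. Given any long identification code of positive double-exponential rate, we show that the strategy of almost any one identity can be used for all identities. Followed by an unconstrained tail of arbitrarily small relative length, it gives a code with almost the same rate and errors. Hence identification capacity equals common randomness capacity under every sensing requirement that is insensitive to short tails. For i.i.d. states, we derive single-letter capacities under two requirements that are not input costs.

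## I. Introduction

In Shannon's model of communication, the receiver reconstructs a message. In identification (ID), introduced by Ahlswede and Dueck [1], it only decides whether one message of interest was sent. The number of messages can then be doubly exponential in the blocklength, which makes ID attractive for triggering and control tasks.

Feedback helps ID by creating common randomness (CR). Once the terminals share a random variable, a short hash of it identifies the message [2]. Ahlswede and Zhang [3] extended this construction to noisy feedback. The reverse implication is less clear, since for general channels the ID and CR capacities can differ [4], [5].

Feedback also lets the sender sense the channel state. JIDAS with noiseless feedback is studied in [6], [7]. Zhao, Boche and Deppe [8] give lower and upper capacity–distortion bounds for noisy feedback. In these works the state is i.i.d., and the distortion constraint reduces to a cost on input letters. The schemes of [8] probe the channel for almost the whole block without looking at the identity.

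Many sensing requirements are not input costs. Examples are tracking a state with memory, estimating the state at another terminal, and keeping the waveform unpredictable. They constrain the entire closed-loop strategy, and one might expect to gain by giving each identity its own admissible strategy. This paper asks whether such a gain exists.

The known converse methods do not decide this. Those of [2], [7] rely on noiseless feedback, which makes the output itself common randomness. Channel resolvability [9] replaces an input distribution by a sparse sample. This changes the law of the waveform, and with feedback the sample need not come from any causal strategy. We need to extract CR from a strategy without altering it.

Under the assumptions of Section II, our contributions are the following.

1. In any ID code, all but a negligible fraction of the strategies generate CR at nearly the rate of the code (Theorem 1).
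2. Each of these strategies, followed by a short tail, can replace the whole code (Theorem 2).
3. ID and CR capacities coincide under every sensing requirement that is insensitive to short tails, for both randomized and deterministic encoding (Theorem 3).

The proof borrows several ideas. Austin [10] decomposes measures on product spaces into concentrated components. The entropic form of hypercontractivity is developed in [11], [12]. Expansion is used to bound the number of large eigenvalues in [13]. Kundu and Lalonde [14] combine a singular value decomposition with a packing argument for equality testing. Hermite truncation bounds the metric entropy of Lipschitz functions in [15].

*Organization:* Section II states the model and results. Section III gives the coding scheme, and Section IV proves Theorem 1. Section V contains examples, and Section VI concludes.

*Notation:* Logarithms are natural. We write KL for relative entropy, $h$ for differential entropy and $H_2$ for binary entropy. For $F\ge0$, $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. The word $B_{-t}$ is $B$ without coordinate $t$. Put $\varphi_b(u)=H_2(u)+u\log b$. We use Fano's inequality in this form: if two random words of length $m$ over $b$ letters differ on average in at most $um\le m/2$ places, then either has conditional entropy at most $m\varphi_b(u)$ given the other.

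## II. System Model and Main Results

All alphabets are finite. The states $S_0,S_1,\dots$ form a Markov chain, unaffected by the inputs, with
$$\Pi(s'|s)\ge\alpha>0\qquad\text{for all }s,s'. \tag{1}$$
This includes i.i.d. states. At time $t$, the channel $W(y,z|x,s)$ delivers $Y_t$ to the receiver and $Z_t$ to the sender. We do not require $Z_t$ to be a degraded version of $Y_t$.

A *strategy* $q$ of length $n$ is a sequence of kernels $q_t(x_t|x^{t-1},z^{t-1})$. It is deterministic if the kernels are. The sender's *record* is $A=(X^n,Z^n)$.

The channel *supports transmission* if it has feedback-free transmission codes of some positive rate with vanishing maximal error. For i.i.d. states, this means that the averaged forward channel has positive capacity.

**Definition 1.** An $(n,N,\lambda_1,\lambda_2)$ ID code consists of strategies $q_i$ and sets $\mathcal D_i\subset\mathcal Y^n$, $i\in[N]$, whose output laws $P_i$ satisfy
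$$P_i(\mathcal D_i^c)\le\lambda_1,\qquad P_i(\mathcal D_j)\le\lambda_2\quad(j\ne i).$$
It is deterministic if every $q_i$ is. We write $\lambda=\lambda_1+\lambda_2$.

**Definition 2.** A strategy is an $(R,\lambda,\epsilon)$*-generator* if some function $K$ of its record satisfies
$$H(K|Y^n)\le\epsilon n,\qquad \Pr\{P_K(K)>e^{-nR}\}\le\lambda+\epsilon .$$

**Theorem 1.** *Assume (1), let $\epsilon\in(0,1)$, and let $n$ be sufficiently large in terms of $\epsilon$ and the channel. For every $R\ge0$ and every $(n,N,\lambda_1,\lambda_2)$ ID code with $\lambda<1$, fewer than $\exp(e^{n(R+\epsilon)})$ identities use a strategy that is not an $(R,\lambda,\epsilon)$-generator.*

**Theorem 2 (Separation).** *Assume (1) and that the channel supports transmission. Let $\epsilon\in(0,1)$ and let $n$ be sufficiently large. Take any $(n,N,\lambda_1,\lambda_2)$ ID code with $\lambda<1$ and $\log\log N\ge\epsilon n$. For all but at most $N^\epsilon$ identities $i$, there is an*
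$$(n+\lceil\epsilon n\rceil,\;N',\;\lambda_1+\epsilon,\;\lambda_2+\epsilon)$$
*ID code with $\log\log N'\ge\log\log N-\epsilon n$ in which every identity runs $q_i$ during the first $n$ channel uses. If $q_i$ is deterministic, there is such a deterministic code with errors $(\lambda+\epsilon,\epsilon)$ instead.*

The joint law of $(S^n,X^n,Y^n,Z^n)$ under $q_i$ is thus preserved exactly, and with it every measure of sensing performance on the first $n$ uses.

A *sensing loss* $L$ assigns a real vector to each strategy of each length. Vectors are compared componentwise. We call $L$ *stable* if there is a function $\varrho$, with $\varrho(u)\to0$ as $u\to0$, such that
$$L(q')\le L(q)+\varrho(k/n)$$
whenever $q'$ has length $n+k$ and begins with the length-$n$ strategy $q$. The least time-averaged distortion of a filter or smoother at either terminal is stable. So are $I(S^n;Y^n)/n$ and $-H(X^n)/n$.

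Let $C_{ID}(L,D)$ be the supremum of $\liminf\frac1n\log\log N_n$ over sequences of ID codes with vanishing errors and $L(q_i)\le D+o(1)$, uniformly in $i$.

Let $C_{CR}(L,D)$ be the supremum of rates $R$ for which there are strategies with $L\le D+o(1)$, a variable $K$ computed by the sender, and an estimate $\hat K(Y^n)$ such that
$$\Pr\{\hat K\ne K\}\to0,\qquad \Pr\{P_K(K)>e^{-nR}\}\to0 .$$
Here $K$ may depend on the sender's private randomness. Each capacity is set to zero if no positive rate is achievable.

**Theorem 3.** *Assume (1) and that the channel supports transmission. For every stable $L$ and every $D$,*
$$C_{ID}(L,D)=C_{CR}(L,D).$$
*The same holds if the sender is required to be deterministic on both sides.*

**Remark 1.** Assumption (1) cannot simply be dropped from Theorem 1. Let $X=(X',X'')\in\{0,1\}^2$ and let $Z$ be constant. Let a fair state bit that never changes select $Y=X'$ or $Y=X''$. Take an ID code for the noiseless binary channel and send two independent encodings of the identity. This achieves every rate below $\log2$. Yet independence gives, for every function $K$ of the record,
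$$H(K)\le H(K|X'^n)+H(K|X''^n)\le2H(K|Y^n).$$

## III. Coding Scheme for the Achievability

We deduce Theorems 2 and 3 from Theorem 1, using binning and the hashing construction of [2].

**Lemma 1.** *Let $q$ be an $(R,\lambda,\delta)$-generator, and put $\delta'=3\delta+\sqrt\delta+e^{-\sqrt\delta n}$. Suppose that, after running $q$, the sender can deliver one of $\lceil e^{2\sqrt\delta n}\rceil(\lceil1/\delta\rceil+2)$ messages without error. Then the receiver can recover $K$ with error at most $\delta'$, and $\lfloor\exp(\delta^2e^{nR})\rfloor$ identities can be identified with errors $(\lambda_1+\delta',\lambda_2+\delta')$. Errors $(\lambda+\delta',\delta')$ require no additional randomization.*

*Common randomness generation:* The list $\{k:P_{K|Y^n}(k|Y^n)\ge e^{-\sqrt\delta n}\}$ has at most $e^{\sqrt\delta n}$ elements. By Markov's inequality, it contains $K$ with probability at least $1-\sqrt\delta$. Assign the values of $K$ at random to $\lceil e^{2\sqrt\delta n}\rceil$ bins and send the bin index. For some assignment, the receiver recovers $K$ with error at most $\sqrt\delta+e^{-\sqrt\delta n}$.

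*Message identification:* Call $k$ light if $P_K(k)\le e^{-nR}$. For each identity $j$, choose an independent uniformly random map $F_j$ from the light values to $[\lceil1/\delta\rceil]$. For $j\ne j'$, Hoeffding's inequality gives
$$\Pr\Big\{\sum_{k\text{ light}}P_K(k)\,1\{F_j(k)=F_{j'}(k)\}>2\delta\Big\}\le\exp(-2\delta^2e^{nR}).$$
By a union bound, we can fix the maps so that this event occurs for no pair.

To send $j$, use the tag $F_j(K)$ if $K$ is light. Otherwise use the tag "reject" with probability $\lambda_1/\lambda$ and "accept" with probability $\lambda_2/\lambda$ (always "reject" if $\lambda=0$). The test for $j'$ accepts if the tag is "accept" or equals $F_{j'}(\hat K)$.

*Error analysis:* Outside the event $\hat K\ne K$, a Type I error has probability at most $\lambda_1+\delta$, and a Type II error at most $\lambda_2+3\delta$. Always using "reject" when $K$ is not light gives the last assertion. ∎

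*Proof of Theorem 2.* Take $\delta$ small in terms of $\epsilon$ and the channel, and put $nR=\log\log N-2\delta n$. By Theorem 1, all but $\exp(e^{-\delta n}\log N)\le N^\epsilon$ identities use $(R,\lambda,\delta)$-generators.

Apply Lemma 1 to any of them. Its message has at most $3\sqrt\delta n$ nats for large $n$, so it fits into a transmission code of length $\lceil\epsilon n\rceil$. By (1), the law of the next state after any history is at most $\alpha^{-1}$ times the law of $S_1$. The error of the appended transmission code therefore still vanishes. Finally, $\log\log N'\ge nR+2\log\delta-1$. ∎

*Proof of Theorem 3.* Take admissible ID codes of rate above $R>0$. Theorem 1 gives admissible $(R,o(1),\delta_n)$-generators, where $\delta_n\to0$ slowly. Appending the bin index takes $o(n)$ uses and produces CR at every rate below $R$.

Conversely, by Fano's inequality a CR protocol satisfies the two inequalities of Definition 2 with $\lambda=0$ and a slowly vanishing $\delta_n$. The proof of Lemma 1 uses only these inequalities and the fact that the sender knows $K$. It yields ID codes of the same rate with $o(n)$ additional uses.

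In both directions, stability preserves the constraint, and padding by $o(n)$ symbols covers all blocklengths. With the last assertion of Lemma 1, neither direction introduces randomization. ∎

## IV. Converse Proof

We split the output law of each identity into components. The label of a component is nearly common to both terminals, and each component has a description of size $e^{o(n)}$. If the label carried little information, the identity would have a short description, and only few identities can have one.

### A. Splitting into components

**Lemma 2.** *Let $U$ take values in a finite set $\mathcal U$, let $U_1,\dots,U_r$ be functions of $U$, and let $c_1,\dots,c_r$ be real. There is a variable $V$ with at most $|\mathcal U|+1$ values such that $\sum_kc_kI(V;U_k)\ge0$ and each conditional law $\pi=P_{U|V=v}$ satisfies*
$$\sum_kc_k\mathrm{KL}(\nu_{U_k}\|\pi_{U_k})\le0\qquad\text{for all }\nu\ll\pi .$$

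*Proof.* Maximize $\sum_kc_kI(V;U_k)$. By Carathéodory's theorem and compactness, a maximizer with at most $|\mathcal U|+1$ values exists. A constant $V$ gives zero. Suppose that a pair $\pi,\nu$ makes the displayed sum equal to $a>0$. Splitting that component as $\pi=t\nu+(1-t)\pi_t$ increases the objective by $P_V(v)(ta+O(t^2))$, a contradiction for small $t$. ∎

### B. Describing a component in relative entropy

Let $\gamma_s=\mathcal N(0,sI_m)$, and let $\xi$ denote a standard Gaussian vector. Write $\mathsf W_2$ for the quadratic Wasserstein distance, $\mathcal I(\nu)$ for Fisher information and $\mathcal I(\nu|\mu)$ for relative Fisher information. A law $\mu$ on $\mathbb R^m$ satisfies the log-Sobolev inequality LSI$(c)$ if $\mathrm{KL}(\nu\|\mu)\le\frac c2\mathcal I(\nu|\mu)$ for all $\nu$. We use these standard facts for laws with finite second moment.

- **(F1)** LSI$(c)$ implies $\mathsf W_2^2(\nu,\mu)\le2c\,\mathrm{KL}(\nu\|\mu)$ and that $\mu$ has total variance at most $cm$ [16].
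- **(F2)** If $\mu$ satisfies LSI$(c)$, then $\mu*\gamma_s$ satisfies LSI$(c+s)$, and $\mathrm{KL}(\nu*\gamma_s\|\mu*\gamma_s)\le\frac c{c+s}\mathrm{KL}(\nu\|\mu)$; see [17].
- **(F3)** $h(\nu')-h(\nu)\le\mathsf W_2(\nu,\nu')\sqrt{\mathcal I(\nu)}$, the HWI inequality [16], [18].
- **(F4)** $\frac d{ds}h(\nu*\gamma_s)=\frac12\mathcal I(\nu*\gamma_s)$. Moreover, $\mathcal I(\nu*\gamma_s)$ is nonincreasing in $s$ and at most $\min\{\mathcal I(\nu),m/s\}$.

**Lemma 3.** *For $c,\zeta>0$ there are $k,\Lambda$, independent of $m$, such that every $\mu$ on $\mathbb R^m$ satisfying LSI$(c)$ admits a $\Lambda$-Lipschitz map $F:\mathbb R^{km}\to\mathbb R^m$ with $\mathsf W_2^2(\mu,P_{F(\xi)})\le\zeta m$.*

*Proof.* We choose small parameters in the order $\sigma,\delta,\theta$, with $\sigma\le1/2$, $\sigma/\delta$ an integer, and $\theta\le\sigma/2$. In this proof, $o(1)$ tends to zero with $\theta$ for fixed $c,\sigma,\delta$, uniformly in $m$ and $\mu$.

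*Choice of noise level:* By (F4), some $s\in\{\sigma,\sigma+\delta,\dots,2\sigma-\delta\}$ makes $P=\mu*\gamma_s$ satisfy
$$\mathcal I(P)-\mathcal I(P*\gamma_\delta)\le\delta m/\sigma^2. \tag{2}$$
The law $P$ satisfies LSI$(c+1)$ and $\mathcal I(P)\le m/\sigma$. Its log-density $f$ obeys $\nabla^2f\succeq-s^{-1}I_m$.

*Regularization:* For $0<r\le\theta$, consider the Moreau envelope
$$f_r(y)=\min_x\Big\{f(x)+\frac{|x-y|^2}{2r}\Big\}.$$
Its gradient is $r^{-1}$-Lipschitz, $\partial_rf_r=-|\nabla f_r|^2/2$, and
$$f-\frac{r|\nabla f|^2}{2(1-r/s)}\le f_r\le f.$$
Let $P^r$ have density $e^{f_r}/z_r$, where $z_r=\int e^{f_r}$. Integrating in $r$, and then applying Jensen's inequality under $P$, gives
$$\frac12\int_0^\theta\mathcal I(P^r)\,dr=-\log z_\theta\le\frac{\theta\,\mathcal I(P)}{2(1-\theta/s)}.$$
Also $\mathrm{KL}(P^r\|P)\le-\log z_r\le-\log z_\theta$. Hence, by (F1), there is $r\in[\theta^2,\theta]$ for which $P'=P^r$ satisfies
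$$\mathcal I(P')\le\mathcal I(P)+o(1)m,\qquad \mathrm{KL}(P'\|P)+\mathsf W_2^2(P',P)=o(1)m. \tag{3}$$

*Diffusion:* Let $dG_t=\nabla f_r(G_t)\,dt+\sqrt2\,dw_t$ be the stationary diffusion with law $P'$, where $w$ is Brownian motion. Its drift is $\theta^{-2}$-Lipschitz.

Shift a path starting at $u$ by $(1-t)(u'-u)$. Girsanov's theorem then bounds the relative entropy between the time-one laws from $u$ and $u'$ by $(1+\theta^{-2})^2|u-u'|^2/4$. With convexity, (F1) and (3), this gives $I(G_0;G_1)\le c_1m$, where $c_1$ is independent of $m$ and $\mu$.

Entropy dissipation [18, Ch. 11] gives
$$\int_1^\infty\mathbb E\,\mathcal I(P_{G_t|G_0}|P')\,dt\le c_1m.$$
So for some $\tau\in[1,1+c_1/\theta]$, the random law $\nu=P_{G_\tau|G_0}$ has $\mathbb E\,\mathcal I(\nu|P')\le\theta m$. Since $\mathbb E\nu=P'$, Minkowski's inequality and (3) give $\mathbb E\,\mathcal I(\nu)\le\mathcal I(P)+o(1)m$.

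*Comparison with $P$:* By (F3), (F4) and (3),
$$\mathbb E[h(\nu*\gamma_\delta)-h(\nu)]\le\tfrac\delta2\mathcal I(P)+o(1)m,$$
$$h(P'*\gamma_\delta)-h(P')\ge h(P*\gamma_\delta)-h(P)-o(1)m\ge\tfrac\delta2\mathcal I(P*\gamma_\delta)-o(1)m.$$
Subtracting and using (2), we obtain
$$I(G_0;G_\tau)-I(G_0;G_\tau+\sqrt\delta\,\xi)\le\Big(\frac{\delta^2}{2\sigma^2}+o(1)\Big)m.$$
Put $\Delta=\mathbb E\,\mathrm{KL}(\nu\|P)$. The first mutual information equals $\Delta-\mathrm{KL}(P'\|P)$. By (F2), the second is at most $\frac{c+1}{c+1+\delta}\Delta$. Therefore
$$\Delta\le\Big(\frac{(c+2)\delta}{2\sigma^2}+o(1)\Big)m.$$
We also have $\mathsf W_2^2(P,\mu)\le2\sigma m$. By (F1), suitable parameters thus give a starting point $u$ with $\mathsf W_2^2(P_{G_\tau|G_0=u},\mu)\le\zeta m/4$.

*Discretization:* By Gronwall's inequality, $G_\tau$ is a $\sqrt2e^{\tau/\theta^2}$-Lipschitz function of $w$ in the supremum norm. Replace $w$ by its linear interpolation on $k$ equal subintervals of $[0,\tau]$. The interpolation is a $\sqrt\tau$-Lipschitz function of a standard Gaussian vector in $\mathbb R^{km}$. Its mean squared supremum error is at most $m$ times the one-dimensional error, which tends to zero as $k\to\infty$. A large $k$ gives the required $F$. ∎

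**Lemma 4.** *Fix $b\ge2$ and $\kappa,\eta\in(0,1)$. For each $m$ there is a set $\mathcal M$ of laws on $[b]^m$, with $\log|\mathcal M|$ bounded by a polynomial in $m$, with the following property. If $B\sim\pi$ satisfies*
$$\kappa\operatorname{Ent}F\le\sum_t\mathbb E\operatorname{Ent}(F|B_{-t})\qquad\text{for all }F=F(B)\ge0, \tag{4}$$
*then $\mathrm{KL}(\pi\|M)\le\eta m$ for some $M\in\mathcal M$.*

*Proof.* Let $\zeta>0$ be small, and let $F\ge0$ be a function of $B+\sqrt\zeta\,\xi$. Write
$$\operatorname{Ent}F=\operatorname{Ent}\mathbb E[F|B]+\mathbb E\operatorname{Ent}(F|B).$$
Apply (4) and convexity of Ent to the first term, and tensorization over $\xi$ to the second. This gives
$$\kappa\operatorname{Ent}F\le\sum_t\mathbb E\Big[\operatorname{Ent}\big(\mathbb E[F|B,\xi_{-t}]\,\big|\,B_{-t},\xi_{-t}\big)+\operatorname{Ent}(F|B,\xi_{-t})\Big]=\sum_t\mathbb E\operatorname{Ent}(F|B_{-t},\xi_{-t}).$$
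Every law on the interval $[1,b]$, convolved with $\mathcal N(0,\zeta)$, satisfies LSI$(c_0)$ for some $c_0=c_0(b,\zeta)$ [19]. Thus $\pi*\gamma_\zeta$ satisfies LSI$(c_0/\kappa)$.

Take the map from Lemma 3 and project its values onto the cube $[1,b]^m$. The resulting map $\Phi$ has $\mathsf W_2(\pi,P_{\Phi(\xi)})\le2\sqrt{\zeta m}$ and $\mathbb E\|\nabla\Phi\|_{HS}^2\le\Lambda^2m$. Truncating its Hermite expansion at degree $d=\lceil\Lambda^2/\zeta\rceil$ therefore costs at most $\sqrt{\zeta m}$ in $L^2$.

The truncation lies in the ball of radius $b\sqrt m$ in a fixed space of dimension at most $m(km+1)^d$. This ball has a $\sqrt{\zeta m}$-net whose log-cardinality is polynomial in $m$. Take the nearest net element and round its output to $[b]^m$. We obtain a word $B'$ that can be coupled to $B$ with mean Hamming distance at most $um$, where $u=64\zeta$.

Let $M$ be the law of $B'$ after a memoryless symmetric channel with error probability $u$. It depends only on the net element. Bounding $M(B)$ below by the contribution of the coupled word $B'$, and then using Fano's inequality, gives
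$$\mathbb E[-\log M(B)]\le H(B')+m\varphi_b(u)\le H(B)+2m\varphi_b(u).$$
Choose $\zeta$ so that $u\le1/2$ and $2\varphi_b(u)\le\eta$. ∎

### C. From relative entropy to variational distance

A relative entropy of $\eta m$ is too coarse for ID, since a tag of bounded length can distinguish identities. A second splitting improves the approximation.

**Lemma 5.** *Let $(B,Y)\sim\pi$ be finite-valued, with $Y\in\mathcal Y'$. Suppose that $\mathbb E[f(B)g(Y)]\le\|f\|_p\|g\|_p$ for all $f,g\ge0$, where $1<p<2$. Then the singular values $\sigma_l$ of $Tf=\mathbb E[f(B)|Y]$ satisfy*
$$\sum_l\sigma_l^{4j}\le|\mathcal Y'|^{(p-1)^{2j}}\qquad(j=1,2,\dots).$$

*Proof.* By duality, $T$ and $T^*$ are contractions from $L^p$ to $L^{p/(p-1)}$. For $a\ge p$, Jensen's inequality $|Tf|^{a/p}\le T|f|^{a/p}$ extends this to $L^a\to L^{a/(p-1)}$, and likewise for $T^*$.

Thus $(TT^*)^j$ is a contraction from $L^2$ to $L^a$ for $a=2(p-1)^{-2j}$. In particular, $|(TT^*)^jg(y)|\le\pi(y)^{-1/a}\|g\|_2$. Its squared Hilbert–Schmidt norm is therefore at most $\sum_y\pi(y)^{1-2/a}\le|\mathcal Y'|^{2/a}$. ∎

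**Lemma 6.** *Fix a channel $\Gamma:\mathcal C\to\mathcal Y$ between finite sets and $\delta\in(0,1)$, and let $m$ be sufficiently large. Let $(J,C)$ be any finite-valued pair with $C\in\mathcal C^m$, and let $Y$ be the output of $\Gamma^m$ on input $C$. There are a finite-valued variable $V$ and a set $\mathcal G$ of real functions on $\mathcal Y^m$ such that*
$$I(V;Y|C,J)\le\delta m,\qquad I(V;C|Y,J)\le\delta m, \tag{5}$$
$$\log|\mathcal G|\le e^{\delta m},\qquad \mathbb E\min_{g\in\mathcal G}\|P_{Y|J,V}-g\|_1\le\delta. \tag{6}$$

*Proof.* We choose parameters in the order $\beta,\kappa,j,\eta$.

*An intermediate word:* Treat $\mathcal C$ and $\mathcal Y$ as disjoint, and put $b=|\mathcal C|+|\mathcal Y|$. Independently for each $t$, set $B_t=C_t$ with probability $\beta$ and $B_t=Y_t$ otherwise. Then $(J,C)-B-Y$ is a Markov chain. For small $\beta$,
$$H(B|Y)\le m\varphi_b(\beta)\le\delta m. \tag{7}$$

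Given $(J,C)$, the pairs $(B_t,Y_t)$ are independent. The law $\pi$ of each pair has a connected support graph, because the symbol $C_t$ is adjacent to every possible output. Hence there is $p_0<2$, depending only on $\Gamma$ and $\beta$, such that
$$\mathrm{KL}(\nu_B\|\pi_B)+\mathrm{KL}(\nu_Y\|\pi_Y)\le p_0\,\mathrm{KL}(\nu\|\pi)$$
for all $\nu\ll\pi$; cf. [11]. Indeed, for $\nu\ne\pi$ connectedness makes the left side strictly less than $2\,\mathrm{KL}(\nu\|\pi)$. As $\nu\to\pi$, its ratio to $\mathrm{KL}(\nu\|\pi)$ has upper limit at most one plus the maximal correlation, which is also less than 2. Compactness gives $p_0$.

The inequality extends to products by the chain rule and convexity. So every $V$ satisfies
$$(2-p_0)\,I(V;B,Y|C,J)\le I(V;B|Y,C,J)+I(V;Y|B,C,J). \tag{8}$$

*First splitting:* For each value of $J$, apply Lemma 2 to $B$ with objective $\kappa I(V;B)-\sum_tI(V;B_t|B_{-t})$. This generates $V_1$ from $(J,B)$. Every law $P_{B|J,V_1}$ satisfies (4), and
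$$I(V_1;B|C,J)\le\sum_tI(V_1;B_t|B_{-t},C,J)\le\sum_tI(V_1;B_t|B_{-t},J)\le\kappa m\log b. \tag{9}$$
The first step uses the independence of the $B_t$ given $(C,J)$. The second uses $V_1-(J,B)-C$.

Put $\Theta=(J,V_1)$. Lemma 4 gives $M=M(\Theta)\in\mathcal M$ with $\mathrm{KL}(P_{B|\Theta}\|M)\le\eta m$. In particular, $I(\Theta;B|M)\le\eta m$.

*Second splitting:* For each value of $M$, apply Lemma 2 to $(B,Y)$ with objective $I(V;B)+I(V;Y)-(2-\kappa)I(V;B,Y)$. This generates $V_2$ from $(M,B,Y)$, with
$$I(V_2;B|Y,M)+I(V_2;Y|B,M)\le2\kappa m\log b. \tag{10}$$
Each law $\pi=P_{BY|M,V_2}$ meets the hypothesis of Lemma 5 with $p=2-\kappa$. To see this, take $\nu\propto fg\,\pi$ and use the Gibbs variational principle:
$$\log\mathbb E_\pi[fg]=\mathbb E_\nu\log(fg)-\mathrm{KL}(\nu\|\pi)\le\mathbb E_\nu\log(fg)-\frac{\mathrm{KL}(\nu_B\|\pi_B)+\mathrm{KL}(\nu_Y\|\pi_Y)}p\le\log(\|f\|_p\|g\|_p).$$

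*Proof of (5):* Let $V=(V_1,V_2)$. It is generated from $(J,B,Y)$, so (7) gives $I(V;C|Y,J)\le\delta m$.

Since $V_2$ is generated from $(M,B,Y)$, conditioning additionally on $(C,J,V_1)$ cannot increase either term of (10). By the chain rule, (9) and (10), the right side of (8) is at most $3\kappa m\log b$. A small $\kappa$ gives $I(V;Y|C,J)\le\delta m$.

*Proof of (6):* Given $M$, we have $\Theta-B-(Y,V_2)$. Hence $I(\Theta;B|M,V_2)\le\eta m$, and $\Theta-B-Y$ holds given $(M,V_2)$. Let $f$ be the density of $P_{B|\Theta,V_2}$ with respect to $\pi_B$, where $\pi=P_{BY|M,V_2}$. Then
$$P_{Y|J,V}=(Tf)\,\pi_Y,\qquad \mathbb E\log f(B)\le\eta m.$$
The negative part of a log-likelihood ratio has mean at most 1. With $a=\sqrt\eta\,m$ and $m$ large, Markov's inequality therefore gives $\Pr\{f(B)>e^a\}\le2\sqrt\eta$.

Replace $f$ by $f'=f\,1\{f\le e^a\}$. The mean $L^1$ cost is at most $2\sqrt\eta$, and $\|f'\|_2\le e^{a/2}$. Discarding the singular values of $T$ below $e^{-a}$ changes $Tf'$ by at most $e^{-a/2}$ in $L^2(\pi_Y)$. By Lemma 5, the remaining range has dimension at most
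$$e^{4ja}\,b^{m(1-\kappa)^{2j}}\le e^{\delta m/2},$$
if we choose $j$ large and then $\eta$ small.

In that range, take an $e^{-a/2}$-net of the ball of radius $e^{a/2}$ and multiply its elements by $\pi_Y$. Let $\mathcal G$ be the union of these nets over all values of $(M,V_2)$. Then
$$|\mathcal G|\le|\mathcal M|\,(b^{2m}+1)\,(3e^a)^{e^{\delta m/2}},$$
and the mean $L^1$ error is at most $2\sqrt\eta+2e^{-a/2}$. For small $\eta$ and large $m$, this proves (6). ∎

### D. Proof of Theorem 1

Every subfamily of an ID code is an ID code. It therefore suffices to find one generator in a code with $\log N\ge e^{n(R+\epsilon)}$. Take $\delta$ small in terms of $\epsilon$ and the channel, and then $n$ large. Write $Y=Y^n$, and let $J$ be uniform on $[N]$.

*Reduction to a memoryless channel:* Cut time into $m=\lceil n/\ell\rceil$ blocks of a fixed length $\ell$, the last possibly shorter. Let $C_k$ consist of the record in block $k$, the state just before that block, and its last state.

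Once the record is fixed, the factors $q_t$ in the joint law are constants. So given $(J,C)$, the output blocks are independent, and the law of block $k$ is a fixed function of $C_k$. Thus Lemma 6 applies, with a channel $\Gamma$ that does not depend on the code.

The record $A$ is a function of $C$, and $H(C|A)\le(m+1)\log|\mathcal S|$. Choose $\ell$ large, apply Lemma 6 with a small multiple of $\delta$, and use Markov's inequality over $J$. We obtain a set $\mathcal G$ with $\log|\mathcal G|\le e^{\delta n}$, and at least $N/2$ identities for which
$$I(V;Y|A)\le\delta n,\qquad I(V;A|Y)\le\delta n,\qquad \mathbb E\min_{g\in\mathcal G}\|P_{Y|V}-g\|_1\le\delta. \tag{11}$$
Here and below, all laws are conditional on the identity. Call these identities regular, and write $\imath$ for information density.

*Counting:* Put $t=n(R+\epsilon/2)$. We claim that some regular identity satisfies
$$\Pr\{\imath(V;Y)\le t\}\le\lambda+\epsilon/2. \tag{12}$$
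We use soft covering as in [9], applied to the labels. Let $i$ be regular and violate (12). Draw $N_0=\lceil e^{t+\delta n}\rceil$ independent labels from $P_V$, and form three averages over them:

- $\hat P_i$, the average of the laws $P_{Y|V=v}$;
- $\hat P_i'$, the average of their restrictions to $\{y:\imath(v;y)\le t\}$;
- $\hat g_i$, the average of their best approximations in $\mathcal G$.

The measure $P_i'=\mathbb E\hat P_i'$ is at most $P_i$ and has mass greater than $\lambda+\epsilon/2$. Since $\operatorname{Var}\hat P_i'(y)\le e^tP_i(y)^2/N_0$, we have $\mathbb E\|\hat P_i'-P_i'\|_1\le\delta$. By Markov's and Chebyshev's inequalities, some draw satisfies
$$\|\hat P_i'-P_i'\|_1+\|\hat P_i-\hat g_i\|_1\le8\delta,\qquad \hat P_i(\mathcal D_i^c)\le\lambda_1+\delta.$$
Suppose two such identities $i\ne j$ have $\hat g_i=\hat g_j$. Then
$$P_i'(\mathcal D_j^c)\le\hat g_j(\mathcal D_j^c)+8\delta\le\lambda_1+17\delta.$$
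This forces $P_i(\mathcal D_j)>\lambda_2+\epsilon/2-17\delta>\lambda_2$, which is impossible. So at most
$$|\mathcal G|^{N_0}\le\exp(2e^{t+2\delta n})<N/2$$
regular identities violate (12). Fix one that satisfies it.

*Moving the label to the sender:* We have
$$\imath(V;Y)-\imath(V;A)=\imath(V;Y|A)-\imath(V;A|Y).$$
By (11), the positive part of this difference has mean at most $\delta n+2$. Hence, for small $\delta$,
$$\Pr\{\imath(V;A)\le n(R+\epsilon/4)\}\le\lambda+2\epsilon/3. \tag{13}$$

Given $A$, the pairs $(S_k,Y_k)$ form a Markov chain. Its transition probabilities at time $k$ are proportional to $\Pi(s'|s)w_k(s',y')$, where the weights $w_k\ge0$ do not depend on the previous pair. By (1), every row is at least $\alpha$ times the normalized $w_k$. Any two rows are therefore within total variation distance $1-\alpha$.

For a Markov law $P$ of length $n$ with this property, Marton's inequality [20] states that any law $Q$ can be coupled to $P$ with mean Hamming distance at most $\alpha^{-1}\sqrt{n\,\mathrm{KL}(Q\|P)/2}$. The same holds for the $Y$-marginal, by lifting with the conditional law of the states.

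Let the sender draw $V'$ from $P_{V|A}$, so that $V'-A-Y$. For each $(a,v)$, couple $P_{Y|A=a}$ with $P_{Y|A=a,V=v}$. By (11) and Jensen's inequality, the mean fraction of disagreements is at most $u=\alpha^{-1}\sqrt{\delta/2}$. Fano's inequality gives $H(Y|V')\le H(Y|V)+n\varphi_{|\mathcal Y|}(u)$. Using (11) again,
$$I(V';Y)\ge I(V;A)-n\big(\delta+\varphi_{|\mathcal Y|}(u)\big). \tag{14}$$

*Extracting $K$:* By the strong functional representation lemma [21], there are a seed $\Omega$ independent of $A$ and functions $K_\omega$ of $A$ such that $V'=K_\Omega$ has the prescribed conditional law and
$$H(V'|\Omega)\le I(V;A)+\log(I(V;A)+1)+O(1)\le I(V;A)+\delta n.$$
Take $\Omega$ independent of $(A,Y)$. By (14),
$$H(V'|Y,\Omega)=H(V'|\Omega)-I(V',\Omega;Y)\le\psi n,\qquad \psi=2\delta+\varphi_{|\mathcal Y|}(u).$$

For each $\omega$, at most $e^{nR}$ values of $K_\omega$ have probability above $e^{-nR}$. For each fixed $v$, the set $\{a:\imath(v;a)>n(R+\epsilon/4)\}$ has $P_A$-probability at most $e^{-n(R+\epsilon/4)}$. Put $p_\omega=\Pr\{P_{K_\omega}(K_\omega)>e^{-nR}\}$. Then (13) gives
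$$\mathbb E\,p_\Omega\le\lambda+2\epsilon/3+e^{-n\epsilon/4}\le\lambda+3\epsilon/4.$$
For $\delta$ so small that $\psi\le\epsilon^2/8$, some $\omega$ therefore satisfies
$$p_\omega+\frac{2H(K_\omega|Y)}{\epsilon n}\le\lambda+\epsilon\le2.$$
Both conditions of Definition 2 hold for $K=K_\omega$. ∎

## V. Examples

In this section the states are i.i.d. and the channel supports transmission.

### A. An unpredictable waveform

Let $X\to Y$ be a binary symmetric channel with crossover probability $p\in(0,\frac12)$. Let the echo $Z$ be conditionally independent of $Y$ given $X$, as when the target is unrelated to the receiver. Require $H(X^n)/n\ge h_0-o(1)$ for every identity.

Write $a*p=a(1-p)+p(1-a)$. For $\log2-H_2(p)\le h_0\le\log2$, the ID capacity is
$$\log2-H_2(a*p),$$
where $a\in[0,\frac12]$ solves $\log2-H_2(a*p)+H_2(a)=h_0$. The left side of this equation is strictly increasing in $a$.

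*Achievability:* Send a uniformly chosen codeword of a capacity-achieving code for crossover probability $a*p$, with i.i.d. Bernoulli$(a)$ dither added. The index is CR. It is also decodable from $X^n$, so $H(X^n)=nh_0-o(n)$. Apply Theorem 3.

*Converse:* Take $K$ from Theorem 1, with $H(K)\ge nR-o(n)$ and $H(K|Y^n)=o(n)$. Write $H(X^n|K)=nH_2(a')$ with $a'\le\frac12$. Since $K-X^n-Y^n$, Mrs. Gerber's lemma [22] gives $H(Y^n|K)\ge nH_2(a'*p)$. Thus
$$H(K)\le n(\log2-H_2(a'*p))+o(n).$$
Now $H(X^n)\le H(K)+H(X^n|K)$ forces $a'\ge a-o(1)$, which proves the bound.

The capacity falls to zero as $h_0\to\log2$. In contrast, the resolvability bound $\max I(X,Z;Y)$ equals $\log2-H_2(p)$ throughout.

### B. Sensing at both terminals

Let $W$ be arbitrary. Require time-averaged distortion at most $D_1$ for the sender's best estimator, and at most $D_2$ for the best estimator from $Y^n$. The latter may depend on the identity sent, so the requirement concerns the addressed receiver. Let $d^\star(x)$ be the least expected distortion from $(X,Z)$ given $X=x$. Whenever the constraints below are feasible,
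$$C_{ID}=\max I(X,U;Y), \tag{15}$$
where the maximum is over $P_X$, $P_{U|XZ}$ and maps $g$ such that
$$I(U;Z|X,Y)\le I(X;Y),\qquad \mathbb E\,d^\star(X)\le D_1,\qquad \mathbb E\,d(S,g(X,U,Y))\le D_2.$$
The first constraint is equivalent to $I(U;Z|X)\le I(X,U;Y)$. Without the last, (15) is the lower bound of [8, Thm. 2] with a non-strict inequality.

*Achievability:* First let the information constraint be strict. Use the block Markov scheme of [3], with blocks of length $k$ and a small $\gamma>0$. In each block, send an $X$-codeword at rate $I(X;Y)-\gamma$. Cover the feedback with a jointly typical $U$-codeword at rate $I(U;Z|X)+\gamma$. The next $X$-codeword carries its bin index, at rate $I(U;Z|X,Y)+2\gamma$, and fresh uniform randomness at the remaining rate.

By the covering, Markov and packing lemmas [23], the receiver recovers both codewords in every block but the last and applies $g$. Given the past, any fixed $U$-codeword is jointly typical with the block with probability at most $e^{-k(I(U;Z|X)-\gamma)}$. So the covering indices and the fresh randomness form CR at rate $I(X,U;Y)-4\gamma$ in these blocks. Let the number of blocks grow, let $\gamma\to0$, and apply Theorem 3. Equality in the constraint is handled by time-sharing with a vanishing fraction of a capacity-achieving input.

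*Converse:* Take $K$ from Theorem 1 as before. Put $A_t=(X_t,Z_t)$ and, following [24], $U_t=(K,A^{t-1},Y_{t+1}^n)$. Then $U_t-A_t-(S_t,Y_t)$, and
$$nR-o(n)\le I(K;Y^n)\le\sum_tI(X_t,U_t;Y_t).$$
Causality and Csiszár's sum identity give
$$\begin{aligned}\sum_tI(U_t;Z_t|X_t)&\le\sum_tI(K,Y_{t+1}^n;A_t|A^{t-1})\\&=H(K)+\sum_tI(A^{t-1};Y_t|K,Y_{t+1}^n)\\&\le\sum_tI(U_t;Y_t)+o(n).\end{aligned}$$
Moreover $Y^{t-1}-(X_t,U_t,Y_t)-S_t$, so some function of $(X_t,U_t,Y_t)$ estimates $S_t$ at least as well as any function of $Y^n$. Absorb a uniform time index into $U$, bound its alphabet by the support lemma [23], and pass to a limit by compactness. This proves (15).

## VI. Conclusion

For finite-alphabet channels that satisfy (1) and support transmission, letting the identity shape the sensing waveform gives no first-order gain over a common strategy followed by a short tail. Almost every strategy of a good ID code already generates the CR needed to replace that code.

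Our argument gives no useful finite-length bound on the tail, and it would be interesting to know how short the tail can be. It also remains open whether Theorem 2 holds for states that do not mix, where Theorem 1 can fail, and for continuous alphabets.
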